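# Near-optimality of the affinely adjustable robust counterpart under general information bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncertain linear programs with fixed recourse, in which the perturbation runs through a centrally symmetric convex body $\mathcal X\subset\mathbf R^L$ and each adjustable variable observes a prescribed linear image of it. We ask how well the Adjustable Robust Counterpart (ARC) can be approximated in polynomial time, the loss being the factor by which $\mathcal X$ must be shrunk. We associate with $\mathcal X$ a constant $h(\mathcal X)\in[\sqrt{L/8},\,L+1]$. The Affinely Adjustable Robust Counterpart (AARC) loses at most $h(\mathcal X)$ on centered two-sided constraints, and at most $\min\{L+1,\,O(h(\mathcal X)\ln^2(2m))\}$ on $m$ arbitrary constraints. We then prove that, in the worst case, no polynomial-time method does essentially better. For every sequence of bodies, each extended by $\lfloor L^{1/3}\rfloor$ coordinates, the factor $L^{-\epsilon}h$ is impossible unless NP $\subset$ P/poly, and the factor $o(h)$ is impossible under the nonuniform Exponential Time Hypothesis (ETH). For $\ell_p$-balls, $h$ is of order $L^{\max\{1/2,1/p\}}$, and P $\neq$ NP and the ordinary ETH suffice. The lower bounds use non-nested information bases. For boxes, the exponent $1/2$ is optimal (unless P = NP) even when each variable sees all coordinates but at most one.

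**Key words.** Robust optimization – adjustable robust counterpart – affine decision rules – information basis – hardness of approximation

## 1. Introduction

**Uncertain linear programs with information bases.** Ben-Tal, Goryashko, Guslitzer and Nemirovski [2] divided the variables of an uncertain LP into non-adjustable ones, $u$, and adjustable ones, $v$. With fixed recourse and data affine in a perturbation $\xi$, the problem is to minimize $c^Tu$ under $m$ constraints
$$Vv\le a(u)+B(u)\xi,\qquad \xi\in\rho\mathcal X, \tag{1}$$
where $a(u)$ and $B(u)$ are affine in $u$. Here $\rho>0$ is the *perturbation level*. Throughout, the *perturbation set* $\mathcal X\subset\mathbf R^L$ is compact and convex, has nonempty interior, and satisfies $\mathcal X=-\mathcal X$.

As in [2, Remark 4.1], the variable $v_j$ observes only $P_j\xi$, where the matrix $P_j$ is its *information basis*. A *policy* is a map $v(\xi)$ with $v_j(\xi)=f_j(P_j\xi)$, the $f_j$ being bounded Borel functions. In ordinary two-stage and multi-stage problems the kernels of the $P_j$ are nested. They need not be nested when, say, different factories observe different demands or different aggregates of demands.

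**Definition.** *A vector $u$ is feasible for* ARC$(\rho)$ *if some policy satisfies (1) on $\rho\mathcal X$. It is feasible for* AARC$(\rho)$ *if some policy with affine $f_j$ does. The problem is* centered *if all constraints involving $v$ or $\xi$ come in pairs*
$$|V_iv-B_i(u)\xi|\le a_i(u).$$

**Tightness of an approximation.** The ARC is NP-hard, whereas the AARC is tractable for tractable $\mathcal X$ [2]. The authors of [2] regarded affinity as an ad hoc restriction, adopted only to obtain tractability. Two questions arise. How much does the restriction cost? Could another tractable method cost much less?

We measure the cost as it is measured in [2, Theorem 4.3], through the perturbation level. The AARC is *$\Omega$-tight* if every $u$ feasible for ARC$(\Omega\rho)$ is feasible for AARC$(\rho)$. The optimal values then satisfy
$$\mathrm{Opt}\,\mathrm{ARC}(\rho)\le\mathrm{Opt}\,\mathrm{AARC}(\rho)\le\mathrm{Opt}\,\mathrm{ARC}(\Omega\rho).$$

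For lower bounds we admit much more general competitors. An *$\Omega$-test* is an algorithm which, given rational data and $\rho$, answers "yes" whenever ARC$(\Omega\rho)$ is feasible and "no" whenever ARC$(\rho)$ is infeasible. Every tractable conservative approximation that is tight within $\Omega$ gives such a test, whether or not it uses decision rules.

**Main results.** Both questions are answered by one geometric constant $h(\mathcal X)$.

1. The AARC is $\Omega$-tight for every $\Omega>h(\mathcal X)$ on centered problems. On all problems (1) it is tight within $\min\{L+1,\,O(h(\mathcal X)\ln^2(2m))\}$ (Theorem 3.1).
2. For any sequence of perturbation sets, slightly extended, there is no polynomial-time $o(h)$-test under the nonuniform ETH, even for centered problems with general information bases (Theorem 4.1).
3. For boxes with coordinate information bases, there is no polynomial-time $L^{1/2-\epsilon}$-test unless P = NP (Theorem 5.1).

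Thus, under the stated hypothesis and in the worst case over information bases, the AARC is the best polynomial-time approximation of the ARC. This holds up to a constant for centered problems and up to $O(\ln^2(2m))$ in general. For the $\ell_1$-ball it holds up to a constant for all problems (1).

**Earlier work.** Affine rules are exact for two-stage problems on simplices [4] and for a class of one-dimensional multi-stage problems [5]. Leclère [15] characterizes universal exactness in two stages. Most approximation guarantees concern cost ratios in covering problems with sign conditions on the data [3, 4, 9, 24]. Among these, the closest precedent is due to El Housni and Goyal [9]: for budgeted two-stage covering, affine rules match the hardness bound of [11]. Scaling guarantees for zonotope containment, a two-stage special case of (1), are studied in [8]. The exact complexity of two-stage problems is treated in [20], and the difficulty of decentralized information goes back to [19]. We know of no earlier result that identifies the best polynomial-time tightness for general information bases.

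Several of our tools are borrowed. Linearizing a map by smoothing and differentiating is classical [17]. The constant $h$ is a variant of the quantities used for random partitions of normed spaces [14, 18]. Lemma 4.1 is a continuous max-flow min-cut theorem in the manner of Strang [23]. The clique gadget is a differential version of Nullstellensatz encodings [7]. The plan of turning the gap of one relaxation into hardness for all algorithms is in the spirit of Raghavendra [21].

The paper is organized as follows. Section 2 introduces $h(\mathcal X)$. Section 3 bounds the loss of the AARC, and Section 4 proves the lower bound for all algorithms. Section 5 treats coordinate information bases. The proofs for Section 2 are in the Appendix.

## 2. The smoothing constant of a perturbation set

Let $\mathcal D(\mathcal X)$ be the set of Lipschitz probability densities on $\mathbf R^L$ that vanish outside $\mathcal X$. Write $\partial_\xi\varphi=\xi^T\nabla\varphi$. For functions $\|\cdot\|_1$ is the $L_1$-norm, and $\|\cdot\|_{\mathcal X}$ is the norm with unit ball $\mathcal X$.

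**Definition.** *The* smoothing constant *of $\mathcal X$ is*
$$h(\mathcal X)=\inf_{\varphi\in\mathcal D(\mathcal X)}\ \max_{\xi\in\mathcal X}\|\partial_\xi\varphi\|_1 .$$

This constant is invariant under invertible linear maps. We shall use the *tent density*
$$\varphi(\eta)=\frac{L+1}{\operatorname{vol}\mathcal X}\,(1-\|\eta\|_{\mathcal X})_+,\qquad\text{for which}\quad |\partial_\xi\varphi|\le\frac{L+1}{\operatorname{vol}\mathcal X}\mathbf 1_{\mathcal X}\ \text{ a.e. for all }\xi\in\mathcal X. \tag{2}$$

**Proposition 2.1.**

(i) *For every $\mathcal X$, $\ \sqrt{L/8}\le h(\mathcal X)\le L+1$.*

(ii) *For the unit $\ell_p$-ball, $\ \frac18L^{e(p)}\le h\le\pi L^{e(p)}$, where $e(p)=\max\{1/2,1/p\}$.*

(iii) *For the budget set $\{\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\}$ with integer $\Gamma\in[1,L]$, $\ \frac17L/\sqrt\Gamma\le h\le\pi L/\sqrt\Gamma$.*

Our reduction needs a short witness that $h$ is large. A *certificate* for $\mathcal X$ consists of points $z_1,\dots,z_M\in\mathcal X$, possibly repeated, and a number $H>0$ such that
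$$\frac1M\sum_{\nu=1}^M\|\partial_{z_\nu}\varphi\|_1\ge H\qquad\forall\varphi\in\mathcal D(\mathcal X). \tag{3}$$

Let $\mathbf B_p^L$ be the unit $\ell_p$-ball. Call $\mathcal X$ *normalized* if $\mathbf B_1^L\subset\mathcal X\subset\mathbf B_\infty^L$. Every perturbation set is normalized in the coordinates of an Auerbach basis.

**Lemma 2.1.** *Every normalized $\mathcal X$ has a rational certificate of bit size $L^{O(1)}$ with $H\ge h(\mathcal X)/51$. For $\mathcal X=\mathbf B_p^L$, with $p$ a fixed rational or $\infty$, such a certificate is computable in time $L^{O(1)}$.*

A perturbation set $\mathcal X^+\subset\mathbf R^{L+q}$ is an *extension* of $\mathcal X$ by $q$ coordinates if
$$(\mathcal X\times\{0\})\cup(\{0\}\times\mathbf B_1^q)\subset\mathcal X^+\subset\mathcal X\times\mathbf B_\infty^q .$$
For example, $\mathcal X\times\mathbf B_\infty^q$ extends $\mathcal X$, and $\mathbf B_p^{L+q}$ extends $\mathbf B_p^L$.

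**Lemma 2.2.** *If $1\le q\le L^{1/3}$, then $h(\mathcal X^+)\le20\,h(\mathcal X)$.*

## 3. Tightness of the affinely adjustable robust counterpart

We use *Bernstein's inequality* [6]: a polynomial $p$ of degree at most $r$ with $|p|\le1$ on $[-\rho,\rho]$ satisfies $|p'(x)|\le r/\sqrt{\rho^2-x^2}$ for $|x|<\rho$.

**Theorem 3.1.** *For arbitrary information bases, the AARC of (1) is $\Omega$-tight in each of the following cases:*

(a) *the problem is centered and $\Omega>h(\mathcal X)$;*

(b) *$\Omega=L+1$;*

(c) *$\Omega=C\,h(\mathcal X)\ln^2(2m)$, where $C$ is an absolute constant.*

*Proof.* Fix $u$ and write $a,B$ for $a(u),B(u)$. After rescaling $B$, we are given a policy $v$ with slack
$$s(\eta)=a+B\eta-Vv(\eta)\ge0\qquad(\eta\in\mathcal X),$$
and we need an affine policy feasible on $\mathcal X/\Omega$. For $\varphi\in\mathcal D(\mathcal X)$ put
$$W=-\int v(\eta)\nabla\varphi(\eta)^Td\eta .$$
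If $P_j\xi=0$, then $v_j$ is constant on lines parallel to $\xi$, while $\partial_\xi\varphi$ integrates to zero on almost every such line. Hence $(W\xi)_j=0$, so that $(W\xi)_j$ is a linear function of $P_j\xi$. Integration by parts gives
$$R\xi:=(B-VW)\xi=-\int s(\eta)\,\partial_\xi\varphi(\eta)\,d\eta. \tag{4}$$

(a) Since $\int\partial_\xi\varphi=0$, we have $|R_i\xi|=\big|\int(B_i\eta-V_iv(\eta))\,\partial_\xi\varphi\big|\le a_i\|\partial_\xi\varphi\|_1$. For a nearly optimal $\varphi$, the policy $W\xi$ is therefore feasible on $\mathcal X/\Omega$.

For (b) and (c) we use the policy $v^0+W\xi$, where $v^0=\int v\,d\varpi$ for a symmetric probability measure $\varpi$ on $\mathcal X$. Its slack is $\int s\,d\varpi+R\xi$. It thus suffices to ensure that
$$|R_i\xi|\le\Omega\int s_i\,d\varpi\qquad\forall\xi\in\mathcal X,\ i\le m. \tag{5}$$

(b) Take the tent density and the uniform measure $\varpi$. Then (5) follows from (2) and (4).

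(c) Let $r$ be the least positive integer with $re^{-r/8}+4^{-r}+2^{-r}\le1/m$, so that $r=O(\ln(2m))$. By scaling a nearly optimal density we get $\phi\in\mathcal D(\mathcal X/r)$ with
$$\|\partial_\xi\phi\|_1\le\Lambda:=2rh(\mathcal X)\qquad(\xi\in\mathcal X).$$
Take for $\varphi$ the $r$-fold convolution $\phi^{*r}\in\mathcal D(\mathcal X)$.

Fix $i$ and $\xi\in\mathcal X$. Extend $s_i$ by zero outside $\mathcal X$, and put
$$S_i=\sup s_i,\qquad \psi(x)=\int s_i(\eta)\varphi(\eta-x\xi)\,d\eta\ \ge0 .$$
Then $\psi'(0)=R_i\xi$. Placing one derivative on each convolution factor gives $|\psi^{(r)}|\le\Lambda^rS_i$.

We now bound $\psi(x)$ for $|x|\le1/(2\Lambda)$. Let $T$ be translation by $x\xi$, so that $\|T\phi-\phi\|_1\le1/2$. The function $\omega=(\phi-T^{-1}\phi)_+$ satisfies
$$0\le\omega\le\phi,\qquad\int\omega\le\tfrac14,\qquad T\phi\le\phi+T\omega .$$
Translation commutes with convolution. Applying the last inequality to one factor after another, we obtain
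$$T\varphi\le\sum_{j=0}^{r-1}\omega^{*j}*\phi^{*(r-j)}+T\omega^{*r}. \tag{6}$$

Let $\eta_1,\dots,\eta_r$ be independent with density $\phi$. Put $b_l=\omega(\eta_l)/\phi(\eta_l)\in[0,1]$, and let $\bar b$ be the average of the $b_l$. By exchangeability and Maclaurin's inequality,
$$\int s_i\,\big(\omega^{*j}*\phi^{*(r-j)}\big)=\mathbf E\big[s_i(\eta_1+\dots+\eta_r)\,b_1\cdots b_j\big]\le\mathbf E\big[s_i(\eta_1+\dots+\eta_r)\,\bar b^{\,j}\big].$$
The sum $\sum_{j<r}\bar b^{\,j}$ is at most $2$ when $\bar b\le1/2$, and at most $r$ always. Since $\mathbf Eb_l\le1/4$, Hoeffding's inequality gives $\mathrm{Prob}\{\bar b>1/2\}\le e^{-r/8}$. Hence (6) yields
$$\psi(x)\le2\psi(0)+(re^{-r/8}+4^{-r})S_i .$$

On the same interval, $\psi$ differs from its Taylor polynomial of degree $r-1$ at $0$ by at most $2^{-r}S_i$. That polynomial is therefore bounded in absolute value by $2\psi(0)+S_i/m$. Bernstein's inequality gives
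$$|R_i\xi|\le2\Lambda r\big(2\psi(0)+S_i/m\big)=8r^2h(\mathcal X)\Big(\int s_i\varphi+\frac{S_i}{2m}\Big).$$

Finally, choose $\xi^i\in\mathcal X$ with $s_i(\xi^i)\ge S_i/2$. Let $\varpi$ be the average of the measure $\frac12\varphi\,d\eta+\frac1{2m}\sum_i\delta_{\xi^i}$ and its reflection through the origin. Then
$$\int s_i\,d\varpi\ge\frac14\Big(\int s_i\varphi+\frac{S_i}{2m}\Big),$$
and (5) holds with $\Omega=32r^2h(\mathcal X)$. □

Some dependence on $m$ in (c) is unavoidable.

*Example 3.1.* Let $\mathcal X$ be the unit box, so that $h\le\pi\sqrt L$. Take fully informed variables $v_\sigma\ge0$, $\sigma\in\{\pm1\}^L$, with $\sum v_\sigma=1$ and $\sum v_\sigma\sigma=\xi$. Then ARC$(1)$ is feasible. An affine policy $v_\sigma=v_\sigma^0+w_\sigma^T\xi$ feasible at level $\rho$ has $v_\sigma^0\ge\rho\,w_\sigma^T\sigma$ and $\sum\sigma w_\sigma^T=I$. Summing the inequalities gives $\rho\le1/L$.

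## 4. A lower bound for all tractable approximations

We convert a certificate into an uncertain LP in which useful nonlinear policies exist exactly when a given graph contains a clique.

**The construction.** Let $(z_1,\dots,z_M;H)$ be a certificate for $\mathcal X\subset\mathbf R^L$. Let $G$ be a graph on the vertices $1,\dots,n$, partitioned into nonempty classes $C_1,\dots,C_k$. A *full clique* is a clique with exactly one vertex in each class. Put $C_0=\{0\}$.

Let $\mathcal X^+$ extend $\mathcal X$ by at least $n+1$ coordinates. Write the perturbation as $(\eta,t)$, where $\eta\in\mathbf R^L$ and $t=(t_0,t_1,\dots)$. Put
$$\Lambda=4(L+1),\qquad\delta=\big((k+1)\Lambda\big)^{-2}.$$
There are no non-adjustable variables. The adjustable ones are as follows.

- The variable $g$ sees all coordinates except $t_0$.
- For $\nu\le M$, the variable $p_\nu$ has an information basis whose kernel is spanned by the vectors $d_{\nu i}=(-\delta z_\nu,\mathbf 1_{C_i})$, $i=0,\dots,k$.
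- For $\nu\le M$ and each ordered pair $\alpha,\beta$ of non-adjacent vertices from different classes, the variable $y_{\nu\alpha\beta}$ sees all coordinates except $t_\alpha$.

The constraints are
$$|p_\nu|\le1,\qquad\Big|\frac1M\sum_\nu p_\nu-g-\delta Ht_0\Big|\le\delta,\qquad|p_\nu-y_{\nu\alpha\beta}-y_{\nu\beta\alpha}|\le0. \tag{7}$$
This is a centered problem.

One may think of the $p_\nu$ as sensors with bounded output. Each sees $\eta$ displaced slightly along $z_\nu$ by the signal $t_0$, and together they must reproduce this signal. The first lemma shows that nonlinear sensors can do so.

**Lemma 4.1.** *There are $C^2$ functions $f_1,\dots,f_M$ on $\mathbf R^L$ with $|f_\nu|\le1$ and $|\partial^2_{z_\nu}f_\nu|\le\Lambda^2$ everywhere, such that*
$$\frac1M\sum_\nu\partial_{z_\nu}f_\nu=H\quad\text{on }\mathcal X/2 .$$

*Proof.* Let $\varphi\ne0$ be a Lipschitz function, of arbitrary sign, vanishing outside $\mathcal X$. Applying (3) to $|\varphi|/\|\varphi\|_1$ gives
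$$H\Big|\int\varphi\Big|\le\frac1M\sum_\nu\|\partial_{z_\nu}\varphi\|_1 .$$
Equip $L_1(\mathcal X)^M$ with the average of the $M$ norms. The map $(\partial_{z_\nu}\varphi)_\nu\mapsto-H\int\varphi$ is then a well-defined linear functional of norm at most $1$ on a subspace. By the Hahn–Banach theorem there are measurable $F_\nu$ with $|F_\nu|\le1$ such that, for all these $\varphi$,
$$\frac1M\sum_\nu\int F_\nu\,\partial_{z_\nu}\varphi=-H\int\varphi. \tag{8}$$

Extend $F_\nu$ by zero outside $\mathcal X$. Let $\phi$ be the tent density of $\mathcal X/4$, so that $\|\partial_{z_\nu}\phi\|_1\le\Lambda$. The functions $f_\nu=F_\nu*\phi*\phi$ are $C^2$ and obey the stated bounds. For $\eta\in\mathcal X/2$, the function $\varphi(\zeta)=(\phi*\phi)(\eta-\zeta)$ vanishes outside $\mathcal X$. Substituting it in (8) gives the required identity. □

**Lemma 4.2.** *If $G$ has a full clique, then* ARC$(1/2)$ *of (7) is feasible.*

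*Proof.* Let $K$ be a full clique. Put $\lambda=t_0+\sum_{\alpha\in K}t_\alpha$ and
$$p_\nu=f_\nu(\eta+\delta\lambda z_\nu),\qquad g=\frac1M\sum_\nu f_\nu(\eta)+\delta H\sum_{\alpha\in K}t_\alpha .$$
The set $K\cup\{0\}$ meets every $C_i$ once. A shift by $d_{\nu i}$ therefore adds $1$ to $\lambda$ and $-\delta z_\nu$ to $\eta$, leaving $p_\nu$ unchanged. Also, $g$ does not depend on $t_0$.

Of two non-adjacent vertices $\alpha,\beta$, at least one, say $\alpha$, lies outside $K$. We may then take $y_{\nu\alpha\beta}=p_\nu$ and $y_{\nu\beta\alpha}=0$.

It remains to check the middle constraint. On $\mathcal X^+/2$ we have $\eta\in\mathcal X/2$ and $|\lambda|\le(k+1)/2$. Taylor's formula and Lemma 4.1 give
$$\Big|\frac1M\sum_\nu p_\nu-g-\delta Ht_0\Big|\le\frac{\delta^2\lambda^2\Lambda^2}{2}\le\frac\delta8 .\qquad □$$

**Lemma 4.3.** *Suppose a policy satisfies (7) on $\rho\mathcal X^+$, and each function $x\mapsto p_\nu(xz_\nu,0)$ is a polynomial of degree at most $r$ on $[-\rho,\rho]$. Then $\rho\le(2r+1)/H$.*

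*Proof.* Let $e_0$ be the unit vector of the coordinate $t_0$. The points $(0,\pm\rho e_0)$ belong to $\rho\mathcal X^+$, and $g$ takes the same value at both. Invariance along $d_{\nu0}$ gives $p_\nu(0,\pm\rho e_0)=p_\nu(\pm\delta\rho z_\nu,0)$. Subtracting the middle constraints at these two points, we get
$$\frac1M\sum_\nu\big[p_\nu(\delta\rho z_\nu,0)-p_\nu(-\delta\rho z_\nu,0)\big]\ge2\delta H\rho-2\delta .$$
Since $\delta\le1/2$, Bernstein's inequality bounds the derivative of each polynomial by $2r/\rho$ on $[-\delta\rho,\delta\rho]$. The left-hand side is thus at most $4\delta r$. □

**Lemma 4.4.** *If $G$ has no full clique, then* ARC$(2k/H)$ *of (7) is infeasible.*

*Proof.* Suppose a policy is feasible at level $\rho_1$, and let $\rho<\rho_1$. Convolve the policy with a smooth even probability density supported in $(\rho_1-\rho)\mathcal X^+$. The result is smooth and has the same information bases. It is feasible at level $\rho$, because the constraints are affine in the perturbation and the variables.

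Write $D_\alpha=\partial/\partial t_\alpha$. In the interior of $\rho\mathcal X^+$, the last constraints in (7) give
$$D_\alpha D_\beta\,p_\nu=0$$
for non-adjacent $\alpha,\beta$ from different classes. Invariance along $d_{\nu i}$ gives
$$\delta\,\partial_{z_\nu}p_\nu=\sum_{\alpha\in C_i}D_\alpha p_\nu .$$
All these operators commute, so
$$\delta^k\,\partial_{z_\nu}^k\,p_\nu=\sum_{\alpha_1\in C_1,\dots,\alpha_k\in C_k}D_{\alpha_1}\cdots D_{\alpha_k}\,p_\nu=0,$$
since every tuple contains a non-adjacent pair. Lemma 4.3 applies with $r=k-1$ and gives $\rho\le(2k-1)/H$. Letting $\rho\uparrow\rho_1$, we get $\rho_1<2k/H$. □

*Remark 4.1.* Take $k=n=0$, so that there is no graph. By Lemma 4.2, ARC$(1/2)$ is feasible. By Lemma 4.3 with $r=1$, AARC$(\rho)$ is infeasible for $\rho>3/H$. Hence, with no complexity assumption, the AARC is not tight within any factor below $H/6$ on extensions of $\mathcal X$.

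**The hardness theorem.** By [12], ETH implies that for some $c_1>0$ the 3-colorability of $N$-vertex graphs cannot be decided in time $O(2^{c_1N})$. The nonuniform ETH implies the same for circuit size.

**Theorem 4.1.** *Let $\mathcal X_L\subset\mathbf R^L$, $L=1,2,\dots$, be arbitrary normalized perturbation sets. Let $\mathcal X_L^+$ be any extension of $\mathcal X_L$ by $\lfloor L^{1/3}\rfloor$ coordinates, and put $h_L=h(\mathcal X_L^+)$. Consider tests for centered problems with perturbation set $\mathcal X_L^+$ and arbitrary information bases, required to be correct for all large $L$.*

(i) *If there is a polynomial-time $L^{-\epsilon}h_L$-test for some $\epsilon\in(0,1/2)$, then* NP $\subset$ P/poly.

(ii) *Under the nonuniform ETH, there is a constant $c>0$, independent of the sets, such that for no $\gamma\ge1$ does a $(c\,h_L/\gamma)$-test run in time $O(\mathrm{size}^\gamma)$. In particular, there is no polynomial-time $o(h_L)$-test.*

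(iii) *Suppose $\mathcal X_L$ and $\mathcal X_L^+$ are unit $\ell_p$-balls, with $p\ge1$ rational or $\infty$. Then $h_L$ is of order $L^{\max\{1/2,1/p\}}$, the conclusion of* (i) *becomes* P = NP, *and the ordinary ETH suffices in* (ii).

*Proof.* Given a partitioned graph, choose $L\ge(n+1)^3$ and build (7) from the certificate for $\mathcal X_L$ given by Lemma 2.1. Once the certificate is known, this takes time $L^{O(1)}$, with an absolute exponent. Lemmas 2.1 and 2.2 give $h_L\le1020H$.

Run an $\Omega$-test at the level $\rho=2k/H$. If $\Omega\le H/(4k)$, then $\Omega\rho\le1/2$, and by Lemmas 4.2 and 4.4 the test decides whether a full clique exists. This is so whenever
$$\Omega\le\frac{h_L}{4080\,k}. \tag{9}$$
The certificate depends only on $L$, so it can be supplied as advice.

(i) Deciding whether a full clique exists is NP-complete. Take $L=(n+1)^{\lceil3/\epsilon\rceil}$. Since $k\le n$, condition (9) holds for large $n$.

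(ii) Split the vertices of an $N$-vertex graph into $k$ groups of size at most $\lceil N/k\rceil$. Let $C_i$ consist of the proper 3-colorings of the $i$-th group, and join compatible colorings from different groups. If some $C_i$ is empty, the graph is not 3-colorable. Otherwise, full cliques correspond to proper 3-colorings.

The new graph has at most $n_0=k\,3^{\lceil N/k\rceil}$ vertices. Take $L=(n_0+1)^3$. Building (7) and running the test requires circuits of size $O(n_0^{c_2\gamma})$, where $c_2$ is absolute. For $k=\lceil4c_2\gamma/c_1\rceil$, this size is $O(2^{c_1N/2})$. Condition (9) holds if $c\le[4080\,(4c_2/c_1+1)]^{-1}$, and we reach a contradiction.

(iii) The order of $h_L$ is given by Proposition 2.1. The certificates are computable, so no advice is needed. □

## 5. Example: box uncertainty with coordinate information bases

In the inventory model of [2], the demands range over a box and each decision sees a prescribed subset of them. For boxes, Theorem 3.1 gives tightness $O(\sqrt L\ln^2(2m))$. We show that, for general linear constraints, the exponent $1/2$ is already optimal under information bases of this simple kind.

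**Theorem 5.1.** *Let $\epsilon\in(0,1/2)$. Consider centered problems with $\mathcal X=[-1,1]^L$ in which every variable sees all coordinates of $\xi$ except at most one. Unless* P = NP, *there is no polynomial-time $L^{1/2-\epsilon}$-test for these problems.*

*Proof.* Let $\Sigma\subset\{\pm1\}^L$ be an explicit family of polynomial size whose coordinates are 4-wise independent and unbiased [1]. Let $\mathbf E$ denote the average over $\sigma\in\Sigma$.

Since $\mathbf E(\theta^T\sigma)^4\le3\|\theta\|_2^4$, Hölder's inequality gives $\mathbf E|\theta^T\sigma|\ge\|\theta\|_2/\sqrt3$. By separation, every $w\in\mathbf R^L$ can be written as
$$w=\mathbf E[p_\sigma\sigma],\qquad|p_\sigma|\le\sqrt3\,\|w\|_2. \tag{10}$$

Let $G$ be a graph on $\{1,\dots,L\}$ with chromatic number $\chi$. Consider the constraints
$$\mathbf E[p_\sigma\sigma]=\xi,\qquad|p_\sigma|\le1,\qquad p_\sigma=y_{\sigma\alpha\beta}+y_{\sigma\beta\alpha}\quad\text{for every edge }\{\alpha,\beta\}. \tag{11}$$
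Here $p_\sigma$ sees everything, and $y_{\sigma\alpha\beta}$ sees everything except $\xi_\alpha$. Multilinear interpolation from the vertices of the box preserves both feasibility and these information bases. We may therefore work with multilinear policies, specified at the vertices. We claim that the supremum $\rho_*$ of the feasible levels satisfies
$$\frac1{\sqrt{3\chi L}}\le\rho_*\le\frac{1+\ln L}{\chi}. \tag{12}$$

*Lower bound.* Take color classes $Q_1,\dots,Q_\chi$. Apply (10) to the restriction of $\xi$ to each class, padded with zeros, and add the resulting coefficients. At level $\rho$ this gives
$$|p_\sigma|\le\sqrt3\,\rho\sum_l\sqrt{|Q_l|}\le\rho\sqrt{3\chi L}.$$
Each summand of $p_\sigma$ depends on one color class only, and so it ignores an endpoint of any given edge. This supplies the variables $y$.

*Upper bound.* Take a multilinear policy feasible at level $\rho$. By the last constraints in (11), the monomials of $p_\sigma$ are supported on independent sets of $G$.

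Let $S$ be a nonempty vertex set whose largest independent subset has size $r$. Let $\sigma_S$ be $\sigma$ with the entries outside $S$ replaced by zero. The polynomial $x\mapsto p_\sigma(x\sigma_S)$ has degree at most $r$, so Bernstein's inequality gives $\sigma_S^T\nabla p_\sigma(0)\le r/\rho$. Differentiating the first constraint gives $\mathbf E[\sigma_S^T\nabla p_\sigma(0)]=|S|$.

Thus every $S$ contains an independent set of size at least $\rho|S|$; in particular $\rho\le1$. Removing such sets repeatedly, we get $\chi\le1+\rho^{-1}\ln L\le(1+\ln L)/\rho$. This proves (12).

By (12), for large $L$ an $L^{1/2-\epsilon}$-test distinguishes $\chi\le L^{\epsilon/2}$ from $\chi\ge L^{1-\epsilon/2}$. It then approximates $\chi$ within the factor $L^{1-\epsilon/2}$. This is NP-hard by Zuckerman's theorem [25], which states that approximating the chromatic number within $L^{1-\epsilon'}$ is NP-hard for every $\epsilon'>0$. □

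**Comparison with nested information.** Theorem 3.1 applies to ordinary multi-stage problems with any number of stages. Theorems 4.1 and 5.1 do not, since their instances have non-nested information bases. The distinction is real. For a centered two-stage problem on the $\ell_1$-ball, any feasible policy $v$ yields the feasible linear policy
$$\sum_\ell\xi_\ell\,\frac{v(\rho e_\ell)-v(-\rho e_\ell)}{2\rho},$$
so the AARC is exact there, although $h$ is of order $L$. We do not determine the best polynomial-time tightness under nested information. For non-centered problems, a factor of up to $O(\ln^2(2m))$ also remains between our upper and lower bounds.

## Appendix

We begin with two estimates.

*An upper estimate.* The density $\ell^{-1}\cos^2(\pi x/2\ell)$ on $[-\ell,\ell]$, used in [14], has Fisher information $\pi^2/\ell^2$. Let $\varphi$ be a product of such densities. The coordinates of $\nabla\varphi/\varphi$ are independent and centered under $\varphi$, so the Cauchy–Schwarz inequality gives
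$$\|\partial_\xi\varphi\|_1\le\pi\|\xi\|_2/\ell. \tag{13}$$

*A lower estimate.* Let $\mu$ be a finitely supported probability measure on $\mathcal X$. For each point $z$ of its support, let $\theta_z$ satisfy $\theta_z^Tz=1$. Suppose that for every $\eta\in\mathcal X$ we have $\mu\{z:|\theta_z^T\eta|<\tau\}\ge1/2$. Then
$$\int\|\partial_z\varphi\|_1\,d\mu(z)\ge\frac1{2\tau}\qquad\forall\varphi\in\mathcal D(\mathcal X). \tag{14}$$
Indeed, let $F_z(\eta)$ be $\theta_z^T\eta/\tau$ truncated to $[-1,1]$. Then
$$\|\partial_z\varphi\|_1\ge-\int F_z\,\partial_z\varphi=\frac1\tau\int_{|\theta_z^T\eta|<\tau}\varphi(\eta)\,d\eta,$$
and it remains to integrate in $z$.

**Proof of Proposition 2.1.** (i) The upper bound follows from (2). For the lower bound, assume that the minimal-volume ellipsoid containing $\mathcal X$ is $\mathbf B_2^L$. John's theorem [13] provides a finitely supported probability measure $\mu$ on unit vectors of $\mathcal X$ with $\int zz^Td\mu=I/L$. By Chebyshev's inequality, (14) applies with $\theta_z=z$ and $\tau=\sqrt{2/L}$.

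(ii) The upper bound follows from (13) with $\ell=L^{-1/p}$.

For $p\le2$, apply (14) to the uniform measure on the unit coordinate vectors, with $\theta_z=z$ and $\tau=(2/L)^{1/p}$. This gives the lower bound $L^{1/p}/4$.

For $p>2$, let $N\in(L/2,L]$ be a power of $2$. Let $\sigma_1,\dots,\sigma_N$ be the rows of a Hadamard matrix, padded with zeros. Let $\kappa\in(N^{-1/p}/2,\,N^{-1/p}]$ be an integer power of $2$, and put $z_\nu=\kappa\sigma_\nu$ and $\theta_\nu=\sigma_\nu/(\kappa N)$. For $\eta\in\mathbf B_p^L$,
$$\sum_\nu(\theta_\nu^T\eta)^2\le\frac{N^{1-2/p}}{\kappa^2N}\le4 .$$
So (14) applies to the uniform measure on the $z_\nu$ with $\tau=\sqrt{8/N}$, and gives the lower bound $\sqrt L/8$.

(iii) The upper bound follows from (13) with $\ell=\Gamma/L$, since $\|\xi\|_2\le\sqrt\Gamma$ on the budget set.

For the lower bound, (14) with the coordinate vectors and $\tau=2\Gamma/L$ gives
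$$\frac1L\sum_j\|\partial_{e_j}\varphi\|_1\ge\frac L{4\Gamma}.$$
Let $z$ have independent random signs on a uniformly random set $S$ of $\Gamma$ coordinates, and zeros elsewhere. Then
$$\mathbf E|\theta^Tz|\ge\frac{\mathbf E\|\theta_S\|_2}{\sqrt3}\ge\sqrt{\frac\Gamma3}\,\frac{\|\theta\|_1}L .$$
Substituting $\theta=\nabla\varphi(\eta)$ and integrating gives $h\ge L/(4\sqrt{3\Gamma})$. □

**Proof of Lemma 2.1.** For $\ell_p$-balls, take the points used in the proof of Proposition 2.1(ii), and let $H\in[L^{e(p)}/16,\,L^{e(p)}/8]$ be an integer power of $2$. Then $h\le16\pi H\le51H$.

In the general case, the quantity $\int\|\partial_z\varphi\|_1\,d\mu(z)$ is convex in $\varphi$. It is linear and weakly continuous in the probability measure $\mu$ on $\mathcal X$. By the minimax theorem [10], there is $\mu$ such that
$$\int\|\partial_z\varphi\|_1\,d\mu(z)\ge h(\mathcal X)\qquad\forall\varphi\in\mathcal D(\mathcal X). \tag{15}$$

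We discretize $\mu$ by sampling, as in [22]. Put $\|\theta\|_*=\max_{\xi\in\mathcal X}\theta^T\xi\le\|\theta\|_1$. Draw $M_0=64L^4$ independent points $z_\nu$ from $\mu$, and independent random signs $\varepsilon_\nu$. Symmetrization and the contraction principle [16, Theorem 4.12] give
$$\mathbf E\sup_{\|\theta\|_*\le1}\Big|\int|\theta^Tz|\,d\mu-\frac1{M_0}\sum_\nu|\theta^Tz_\nu|\Big|\le\frac4{M_0}\,\mathbf E\Big\|\sum_\nu\varepsilon_\nu z_\nu\Big\|_{\mathcal X}\le\frac{4L}{\sqrt{M_0}}=\frac1{2L}.$$
The second inequality uses $\|\cdot\|_{\mathcal X}\le\|\cdot\|_1$ and $\mathcal X\subset\mathbf B_\infty^L$.

Fix a sample for which the supremum is at most $1/(2L)$. Multiply each point by $1-1/(4L)$, and round it to a rational point with $O(\ln L)$ bits per entry and $\ell_1$-error at most $1/(4L)$. The new points lie in $\mathcal X$, and each has moved by at most $1/(2L)$ in the norm $\|\cdot\|_{\mathcal X}$. Hence
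$$\frac1{M_0}\sum_\nu|\theta^Tz_\nu|+\frac{\|\theta\|_1}L\ge\int|\theta^Tz|\,d\mu\qquad\forall\theta .$$

Append $M_0/L$ copies of each unit coordinate vector. The average of $|\theta^Tz_\nu|$ over all $M=2M_0$ points is then at least $\frac12\int|\theta^Tz|\,d\mu$. Substitute $\theta=\nabla\varphi(\eta)$, integrate in $\eta$, and use (15). This gives (3) for an integer power of two $H\in[h(\mathcal X)/4,\,h(\mathcal X)/2]$. □

**Proof of Lemma 2.2.** By convexity, $\mathcal X^+$ contains $(\mathcal X/2)\times[-\frac1{2q},\frac1{2q}]^q$. Take the product of a nearly optimal density on the first factor and the density from (13) on the second. Since $\mathcal X^+\subset\mathcal X\times\mathbf B_\infty^q$, we get
$$h(\mathcal X^+)\le2h(\mathcal X)+2\pi q^{3/2}.$$
By Proposition 2.1(i), $q^{3/2}\le\sqrt L\le\sqrt8\,h(\mathcal X)$. Finally, $2+2\pi\sqrt8<20$. □

## References

1. Alon, N., Babai, L., Itai, A.: "A fast and simple randomized parallel algorithm for the maximal independent set problem." J. Algorithms **7**, 567–583 (1986)
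2. Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: "Adjustable robust solutions of uncertain linear programs." Math. Program. **99**, 351–376 (2004)
3. Bertsimas, D., Bidkhori, H.: "On the performance of affine policies for two-stage adaptive optimization: a geometric perspective." Math. Program. **153**, 577–594 (2015)
4. Bertsimas, D., Goyal, V.: "On the power and limitations of affine policies in two-stage adaptive optimization." Math. Program. **134**, 491–531 (2012)
5. Bertsimas, D., Iancu, D.A., Parrilo, P.A.: "Optimality of affine policies in multistage robust optimization." Math. Oper. Res. **35**, 363–394 (2010)
6. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, 1995
7. De Loera, J.A., Lee, J., Margulies, S., Onn, S.: "Expressing combinatorial problems by systems of polynomial equations and Hilbert's Nullstellensatz." Combin. Probab. Comput. **18**, 551–582 (2009)
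8. Eisenbrand, F., Rothvoss, T., Russo, M., Skorupinski, R.: "Optimal zonotope containment via adaptive Gaussian sampling." arXiv:2605.04183 (2026)
9. El Housni, O., Goyal, V.: "On the optimality of affine policies for budgeted uncertainty sets." Math. Oper. Res. **46**, 674–711 (2021)
10. Fan, K.: "Minimax theorems." Proc. Nat. Acad. Sci. USA **39**, 42–47 (1953)
11. Feige, U., Jain, K., Mahdian, M., Mirrokni, V.: "Robust combinatorial optimization with exponential scenarios." Proc. IPCO, 2007
12. Impagliazzo, R., Paturi, R., Zane, F.: "Which problems have strongly exponential complexity?" J. Comput. System Sci. **63**, 512–530 (2001)
13. John, F.: "Extremum problems with inequalities as subsidiary conditions." In: Studies and Essays Presented to R. Courant, Interscience, 1948, pp. 187–204
14. Kindler, G., O'Donnell, R., Rao, A., Wigderson, A.: "Spherical cubes and rounding in high dimensions." Proc. FOCS, 2008
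15. Leclère, V.: "When is affine recourse universally exact in two-stage robust linear programs?" arXiv:2612.13389 (2026)
16. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, 1991
17. Lindenstrauss, J.: "On nonlinear projections in Banach spaces." Michigan Math. J. **11**, 263–287 (1964)
18. Naor, A.: Extension, Separation and Isomorphic Reverse Isoperimetry. Memoirs of the European Mathematical Society, 2024
19. Papadimitriou, C.H., Tsitsiklis, J.N.: "Intractable problems in control theory." SIAM J. Control Optim. **24**, 639–654 (1986)
20. Poss, M., Kurtz, J., Goerigk, M., Henke, D.: "The complexity landscape of robust (integer) linear programming." arXiv:2608.21574 (2026)
21. Raghavendra, P.: "Optimal algorithms and inapproximability results for every CSP?" Proc. STOC, 2008
22. Schechtman, G.: "More on embedding subspaces of $L_p$ in $\ell_r^n$." Compositio Math. **61**, 159–169 (1987)
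23. Strang, G.: "Maximal flow through a domain." Math. Program. **26**, 123–143 (1983)
24. Thomä, S., Walther, G., Schiffer, M.: "Designing tractable piecewise affine policies for multi-stage adjustable robust optimization." arXiv:2207.00403 (2022)
25. Zuckerman, D.: "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number." Theory Comput. **3**, 103–128 (2007)
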